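# Influence Blocking Maximization under the Competitive Linear Threshold Model: A Sharp Threshold without Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rumor and its correction compete in a social network, one would like to seed the correction so that it blocks as much of the rumor as possible. He, Song, Chen and Jiang stated that this objective is submodular in the competitive linear threshold (CLT) model, and deduced a $1-1/e$ guarantee for the greedy algorithm. We show that the statement is false, and we find the threshold at which a constant guarantee is lost. Suppose that each positive edge weight is at most $\lambda$ times the corresponding negative weight. For every $\lambda<1$, the greedy algorithm has a constant approximation ratio on all directed networks, and this ratio tends to $1-1/e$ as $\lambda\to0$. At $\lambda=1$, the problem is NP-hard to approximate within $n^{1-\epsilon}$, even on acyclic networks with one negative seed and identical positive and negative weights. The exponent is optimal.

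## 1 Introduction

Opinions spread through social networks from person to person, and often against each other. Kempe, Kleinberg and Tardos [4] showed that the reach of a single opinion in the linear threshold model is submodular in its seed set, so that good seeds can be found greedily. He, Song, Chen and Jiang [3] considered the defensive problem, *influence blocking maximization* (IBM). Given the seeds of a negative cascade, it asks for $k$ positive seeds that save as many nodes from it as possible. Their main theorem asserts that this objective is monotone and submodular in the CLT model.

That theorem overlooks a form of cooperation. One positive seed can protect the route along which a second seed's influence travels, and the two together then save nodes that neither saves alone. A nine-node network exhibits this. It leaves the problem without a valid constant-factor guarantee for general weights, and we determine when one exists.

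- **Approximation.** If $w^+\le\lambda w^-$ on every edge with $\lambda<1$, the greedy algorithm achieves a constant ratio. More generally, this holds if negative in-weights sum to at most $q$ and $\lambda q<1$ (Theorem 4.3).
- **Hardness.** If $w^+=w^-$, no polynomial-time algorithm achieves ratio $n^{-1+\epsilon}$ unless P = NP (Theorem 4.1). The first greedy step already achieves $1/n$.
- **The transition.** If the two weights are equal and sum to at most $1-\delta$ at each node, the best achievable ratio is $\exp(-\delta^{-\Theta(1)})$ as $\delta\to0$, unless NP $\subseteq$ BPP.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 contains the counterexample and the analysis of the greedy algorithm. Section 5 lists open questions, and the Appendix gives the hardness reduction.

## 2 Related Work

The live-edge view of linear thresholds is due to Kempe et al. [4], and its two-sign version is from [3]. The latter paper also proves that exact IBM is NP-hard. Borodin et al. [1] introduced essentially the same model and showed that *positive spread* is not submodular in it. That is a different objective, and [3] contrasts it explicitly with blocking. We know of no earlier refutation of the blocking theorem.

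Budak et al. [2] found that blocking is not submodular in the independent cascade model when the two cascades have separate parameters. Submodularity holds when they share their live edges [2, 8], and for node deletion in the linear threshold model [10]. Tong et al. [11] proved strong inapproximability for minimizing misinformation with several cascades and node-dependent priorities.

Non-submodular influence objectives are commonly treated by the sandwich method of Lu et al. [5], whose guarantee depends on the instance. Simpson et al. [9] apply it to misinformation mitigation. Wang et al. [12] apply it to node deletion, with a lower bound that counts the nodes a single blocker can protect. We use the same kind of lower bound. Our contribution is to prove that it captures a constant fraction of the CLT objective in the worst case.

## 3 Competitive Linear Threshold Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. Edges carry nonnegative weights $w^+_{uv}$ and $w^-_{uv}$, and the in-weights of each sign sum to at most $1$ at every node. Each node draws two independent uniform thresholds from $[0,1]$.

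At step $0$ the nodes of $N_0$ are negative and those of $S\subseteq V\setminus N_0$ are positive. An inactive node turns negative once the negative weight from its negative in-neighbors reaches its negative threshold, and likewise for the positive sign. If both happen in one step, it turns negative. Active nodes never change sign.

We say that the weights have *rates* $(p^+,p^-)$ if $w^\pm=p^\pm w$ for base weights $w$ with in-sums at most $1$. This is the convention of the experiments in [3].

We work with the following equivalent process. Each node $y$ independently chooses parents $\pi^+(y)$ and $\pi^-(y)$, where $\Pr[\pi^\pm(y)=u]=w^\pm_{uy}$ and the remaining probability goes to "no parent", written $\bot$. An inactive node turns negative at step $t$ if its negative parent is negative by step $t-1$. Otherwise it turns positive if its positive parent is positive by step $t-1$.

To see the equivalence, condition on the history and let $A^\pm_t$ be the active sets at step $t$. In both processes, an inactive node $y$ is triggered at step $t+1$ with probability
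$$\frac{\sum_{u\in A^\pm_t\setminus A^\pm_{t-1}}w^\pm_{uy}}{1-\sum_{u\in A^\pm_{t-1}}w^\pm_{uy}},$$
independently over nodes and signs. Induction on $t$ also shows that, for fixed parents, enlarging $S$ enlarges $A_t^+$ and shrinks $A_t^-$.

## 4 Influence Blocking Maximization Problem

### 4.1 Problem definition.

A node is *saved* by $S$ if it turns negative when there are no positive seeds, but not when the positive seeds are $S$. Let $\mathit{IBS}(S)$ be the set of saved nodes, which grows with $S$, and let $\sigma(S)=\mathbb E|\mathit{IBS}(S)|$. Given $k\ge1$, the IBM problem is to maximize $\sigma(S)$ subject to $|S|\le k$. We write OPT for the maximum.

**Theorem 4.1.** *The following hold even for acyclic graphs with one negative seed and base weights $w_{uv}=1/\mathrm{indeg}(v)$.*

1. *At rates $(1,1)$, IBM is NP-hard to approximate within $n^{1-\epsilon}$, for every $\epsilon>0$.*
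2. *For all sufficiently small $\delta>0$ and all fixed rational rates $p^+,p^-\ge1-\delta$, IBM is NP-hard to approximate within $\exp(\Omega(\delta^{-1/2}))$.*

The proof is in the Appendix. The exponent in part 1 cannot be improved. Seeding $v$ saves $v$ whenever any set does, so $\mathrm{OPT}\le\sum_v\sigma(\{v\})\le n\max_v\sigma(\{v\})$.

### 4.2 Failure of submodularity.

**Proposition 4.1.** *For all rates $p^+,p^->0$, there is a nine-node network in which $\sigma(\{s,s'\})>\sigma(\{s\})+\sigma(\{s'\})$.*

*Proof.* Take $N_0=\{z\}$, base weights $1/\mathrm{indeg}$, and the union of the paths
$$s\to y\to x\to u,\qquad z\to s'\to x,\qquad z\to c_1\to c_2\to c_3\to u.$$
The seed $s$ alone can save only $u$, and only if $\pi^+(u)=x$, $\pi^+(x)=y$ and $\pi^-(u)=c_3$. With those parents $s'$ alone does not save $u$. Hence $\mathit{IBS}(\{s\})$ and $\mathit{IBS}(\{s'\})$ are always disjoint, and both lie in $\mathit{IBS}(\{s,s'\})$.

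With probability $(p^+)^3(p^-)^6/16$, the first path consists of positive parent edges and the other two of negative parent edges. Under $\{s\}$, node $x$ then turns negative at step 2 and $u$ at step 4. Under $\{s'\}$, node $u$ again turns negative at step 4. Under $\{s,s'\}$, node $u$ turns positive at step 3. $\square$

The error in [3] is the identification of the process with a comparison of distances in the two parent graphs. In the outcome above, $u$ has positive distance 3 from $s$ and negative distance 4 from $z$, but the positive path is cut at $x$. The tie at $x$ is inessential: subdividing $s\to y$ and $z\to c_1$ removes it.

### 4.3 Approximate coverage and the greedy approximation algorithm.

Call the weights *$(\lambda,q)$-dominated*, with $0<q\le1$, if
$$w^+_{uy}\le\lambda w^-_{uy}\quad\text{and}\quad\sum_u w^-_{uy}\le q\qquad\text{for all }u,y.$$
Throughout this subsection we assume $p:=\lambda q<1$. Positive in-weights then sum to at most $p$. Rates $(p^+,p^-)$ with $p^+<1$ and $p^->0$ are the special case $p=p^+$, $q=p^-$.

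We compare $\sigma$ with the coverage function
$$f(S)=\mathbb E\Big|\bigcup_{s\in S}\mathit{IBS}(\{s\})\Big|\le\sigma(S).$$

Let $d(y)$ be the number of steps needed to reach $N_0$ from $y$ along negative parents, or $\infty$ if $N_0$ is never reached. When $d(y)<\infty$, let $\Gamma(y)$ be this path, listed from $y$. Let $t(y)$ be the step at which $y$ turns positive. For a saved node $y$, its *anchor* $a(y)$ is the earliest positive node on $\Gamma(y)$, with ties broken toward $N_0$. The next lemma shows that it exists.

**Lemma 4.1.** *A node $y$ can turn negative only at step $d(y)$, and only after all other nodes of $\Gamma(y)$ have done so. It is saved exactly when $d(y)<\infty$ and $\Gamma(y)$ contains a positive node. In that case $t(a(y))<d(a(y))$.*

*Proof.* The first two statements follow by induction along $\Gamma(y)$. Let $b$ be the positive node of $\Gamma(y)$ closest to $N_0$. Its negative parent turns negative at step $d(b)-1$, so $t(a(y))\le t(b)<d(b)\le d(a(y))$. $\square$

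Fix $S$ and a node $v$, and let $r=\Pr[v\text{ is saved}]>0$. When $v$ is saved, trace its anchor back to a seed:
$$x_0=a(v),\qquad x_{j+1}=\pi^+(x_j),\qquad x_\ell\in S,\qquad t(x_j)=\ell-j.$$
Lemma 4.1 gives $d(x_0)>\ell$. None of $x_1,\dots,x_\ell$ lies on $\Gamma(v)$, since they turn positive before the anchor.

Call an index $j$ *late* if $d(x_j)\le\ell-j$. Let $J$ be the largest late index, or $0$ if there is none. The indices $0$ and $\ell$ are never late. If $J=0$, no $x_j$ can turn negative by step $\ell-j$, so the single seed $x_\ell$ saves $v$. Our goal is to show that $J=0$ has constant probability, given that $v$ is saved.

For an outcome with $J=j\ge1$, put
$$Z=\{z:d(z)\ge\ell-j\}\cup\{\bot\}.$$
Since $j+1$ is not late, $x_{j+1}\in Z$. Call the outcome *$\eta$-thin* if a fresh negative parent of $x_j$ would lie in $Z$ with probability less than $\eta$. Define
$$K_L=\sum_{N\ge L+3}\binom{N+1}{3}p^N,\qquad\kappa=\frac4{(1-p)^5}.$$
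For $N\ge3$ we have $\binom{N+1}3\le4\binom N3$, and hence $K_0\le4p^3/(1-p)^4$.

**Lemma 4.2.** *For all $L\ge0$, $j\ge1$ and $0<\eta\le1$,*
$$\Pr[v\text{ saved},\,J>L]\le q^3K_L\,r,\qquad\Pr[v\text{ saved},\,J=j,\,\eta\text{-thin}]\le\kappa\eta\,r.$$

*Proof.* The idea is that a late node is itself saved. If the negative path of $v$ ran through it, $v$ would be saved by an earlier event. We compare the probabilities of the two situations.

*Step 1: parameters.* Suppose $J=j\ge1$, and let $i$ be the least index with $x_i\in\Gamma(x_j)$. Then $d(x_i)\le\ell-j$ and $1\le i\le j$. The node $x_i$ is saved. Set
$$a=a(x_i),\qquad\tau=t(a),\qquad m=d(x_i)-d(a),\qquad N=\ell-\tau.$$
We have $m\ge1$, because $t(x_i)\ge d(x_i)$ whereas $t(a)<d(a)$. Moreover $\tau<d(a)\le\ell-j-m$, so
$$N\ge j+m+1\ge i+m+1.\tag{1}$$
Let $E(i,m,N)$ be the event that $v$ is saved, $J\ge1$, and the parameters take these values. We will prove
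$$\Pr[E(i,m,N)]\le(i+1)\,p^Nq^{m+2}\,r.\tag{2}$$

*Step 2: plans.* A *plan* is a simple path $\Gamma$ from $v$ to its first node in $N_0$, with a marked segment $x_0,\dots,x_i$ and a node $a$ lying $m$ steps after $x_i$. We require $X=\{x_0,\dots,x_{i-1}\}$ to contain no seed. The *muted process* is obtained by replacing both parents of every node in $X$ by $\bot$. Let $\mathcal G$ be the event that:

- every node of $\Gamma\setminus X$ except the last has its successor on $\Gamma$ as negative parent; and
- in the muted process, $a$ is the earliest positive node on $\Gamma$, with ties broken toward $N_0$.

This event does not depend on the parents of $X$. On $\mathcal G$, write $\tau$ for the step at which $a$ turns positive in the muted process.

An outcome in $E(i,m,N)$ determines a plan: follow $\Gamma(v)$ to $x_0$, then $x_1,\dots,x_i$, then $\Gamma(x_i)$. This path is simple. Its first part has $d>\ell$ and its last part has $d<\ell$, while $x_1,\dots,x_{i-1}$ avoid both $\Gamma(v)$ and $\Gamma(x_i)$.

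By (1), the nodes of $X$ are inactive at step $\tau$, so the true and muted processes agree through that step. No node of $\Gamma(v)$ is positive by then. Hence $\mathcal G$ holds. The outcome also has the following three properties, in which states refer to the muted process.

- **(A)** $\pi^+(x_h)=x_{h+1}$ for $0\le h<i$.
- **(B)** The negative-parent walk from $x_0$ begins with distinct nodes $y_0=x_0,y_1,\dots,y_{i+m+1}$, each of which has a negative parent. Apart from $y_0$, they lie off $\Gamma$ and are not negative by step $\tau$.
- **(C)** The positive-parent walk from $x_i$ begins with $N-i$ distinct nodes outside $X$, each of which is inactive at step $\tau$ and has a positive parent.

For (C), take $x_i,\dots,x_{N-1}$. For (B), note that
$$d(y_h)\ge\ell+1-h\ge\ell-i-m\ge d(a)>\tau.$$
For $h\ge1$, the node $y_h$ lies on $\Gamma(v)$ after $x_0$, so it could meet $\Gamma$ only in $\Gamma(x_i)$. Since $d(y_h)\ge d(a)$, this would put $a$ on $\Gamma(v)$, which is impossible because $t(a)<\ell$.

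*Step 3: the probability of a plan.* Fix a plan. Condition on $\mathcal G$ and on the muted history through step $\tau$. A given history occurs exactly when every parent choice lies in a set determined by that history. All parent choices therefore remain independent, and those of $X$ are unconditioned.

Consider a node off $\Gamma$ that is not negative by step $\tau$. The allowed set for its negative parent contains $\bot$, so it has a negative parent with conditional probability at most $q$. Likewise, a node inactive at step $\tau$ has a positive parent with conditional probability at most $p$.

Put $\omega=\prod_{h<i}w^-_{x_{h+1}x_h}$, and expose the walks one node at a time. Properties (A), (B) and (C) concern disjoint sets of choices, so their joint conditional probability is at most
$$\lambda^i\omega\cdot q^{i+m+2}\cdot p^{N-i}=\omega\,p^Nq^{m+2}.$$
Also $\omega\Pr[\mathcal G]=\Pr[\mathcal G\text{ and }\Gamma(v)=\Gamma]$. Consequently
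$$\Pr[E(i,m,N)]\le p^Nq^{m+2}\sum_{\text{plans}}\Pr[\mathcal G\text{ and }\Gamma(v)=\Gamma].\tag{3}$$

*Step 4: counting plans.* Suppose that $\mathcal G$ holds and $\Gamma(v)=\Gamma$. Outside $X$, the true and muted processes agree up to and including the first step at which a node of $X$ is activated.

If there is no such step up to $\tau$, then $v$ is saved with anchor $a$. Otherwise, the nodes of $X$ activated at that step are positive, since turning negative would require $a$ to have turned negative earlier. So in either case $v$ is saved and $a(v)\in X\cup\{a\}$.

A given outcome therefore satisfies this condition for at most $i+1$ plans, and for none unless $v$ is saved. The sum in (3) is at most $(i+1)r$, which proves (2).

*Step 5: summation.* For fixed $N$,
$$\sum_{i,m\ge1,\ i+m<N}(i+1)\le\binom{N+1}3.$$
By (1), $J>L$ forces $N\ge L+3$. Summing (2) gives the first bound.

For the second bound, repeat Step 3, exposing all negative parents before any positive ones. The set $Z$ is then known, because $\ell=\tau+N$. The node $x_j$ is one of the nodes in (C). In a thin outcome, its positive parent lies in $Z\setminus\{\bot\}$, whose total positive weight into $x_j$ is at most $\lambda\eta$.

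The conditioning on that choice has probability at least $1-p$. Thus one factor $p$ may be replaced by $\lambda\eta/(1-p)$, and the right side of (2) becomes $(i+1)p^Nq^{m+1}\eta r/(1-p)$. The sum is at most $K_0\eta r/(1-p)\le\kappa\eta r$. $\square$

Next we remove late indices one at a time. Let $\alpha_j=\Pr[J\le j\mid v\text{ saved}]$.

**Lemma 4.3.** *For $j\ge1$, we have $\alpha_{j-1}\ge\alpha_j^2/(4\kappa)$ and $\alpha_{j-1}\ge(1-q)\alpha_j$.*

*Proof.* Fix $\eta\in(0,1]$, a node $x$, and all parent choices except $\pi^-(x)$. Define two disjoint sets of values of $\pi^-(x)$:

- $U$: the values for which $v$ is saved, $x_j=x$, $J=j$, and the outcome is not $\eta$-thin;
- $U'$: the values for which $v$ is saved, $x_j=x$, and $J<j$.

Suppose that $U$ is nonempty. Take one of its outcomes and replace $\pi^-(x)$ by any element of its set $Z$. The new parent is not negative before step $\ell-j$. Hence $x$ still turns positive at that step, and the whole process is unchanged. So is $\Gamma(v)$, which avoids $x$. Thus $v$ is still saved, with the same path $x_0,\dots,x_\ell$.

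The new value of $d(x)$ exceeds $\ell-j$; it is infinite if the change creates a cycle. Since $d(x)$ has increased, no value of $d$ has decreased. Therefore $J<j$ in the new outcome.

It follows that $\Pr[U']\ge\eta$, and so $\Pr[U]\le1-\Pr[U']\le(1/\eta-1)\Pr[U']$. Average over the other choices, sum over $x$, and add the thin outcomes using Lemma 4.2. This gives
$$\alpha_j\le\alpha_{j-1}/\eta+\kappa\eta.$$
Taking $\eta=\alpha_j/(2\kappa)$ proves the first inequality, which is trivial if $\alpha_j=0$. If $q<1$, take $\eta=1-q$ instead. No outcome is then thin, because $\bot\in Z$, so the term $\kappa\eta$ disappears. This proves the second inequality, which is trivial if $q=1$. $\square$

Let $L$ be the least nonnegative integer with $K_L\le1/2$. It satisfies $L=O\big(\frac1{1-p}\log\frac2{1-p}\big)$. Define
$$c(p,q)=\max\Big\{(8\kappa)^{-2^L},\ \ \tfrac12(1-q)^L,\ \ 1-\frac{4(pq)^3}{(1-p)^4}\Big\}>0.$$

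**Theorem 4.2.** *For $(\lambda,q)$-dominated weights with $p=\lambda q<1$, every seed set $S$ satisfies*
$$c(p,q)\,\sigma(S)\le f(S)\le\sigma(S).$$

*Proof.* Lemma 4.2 gives $\alpha_L\ge1/2$ and $\alpha_0\ge1-q^3K_0$. Iterating the two inequalities of Lemma 4.3 from $L$ down to $0$ gives $\alpha_0\ge(8\kappa)^{-2^L}$ and $\alpha_0\ge(1-q)^L/2$. Hence $\alpha_0\ge c(p,q)$. When $J=0$, a single seed of $S$ saves $v$. Summing over $v$ finishes the proof. $\square$

The greedy algorithm starts from the empty set and, $k$ times, adds a node with the largest marginal gain in $\sigma$.

**Theorem 4.3.** *For $(\lambda,q)$-dominated weights with $p=\lambda q<1$, the greedy algorithm returns a set $S$ with*
$$\sigma(S)\ge(1-1/e)\,c(p,q)\,\mathrm{OPT}.$$
*For every $\epsilon>0$, a randomized implementation running in time polynomial in the input size and $1/\epsilon$ achieves this bound, less $\epsilon\,\mathrm{OPT}$, with high probability.*

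*Proof.* Let $S^*$ be optimal and let $S$ be any set. In every outcome, $\mathit{IBS}(S\cup\{s\})$ contains both $\mathit{IBS}(S)$ and $\mathit{IBS}(\{s\})$. Hence
$$\sum_{s\in S^*}\big(\sigma(S\cup\{s\})-\sigma(S)\big)\ge f(S^*)-\sigma(S).$$
As in [6], each greedy step closes at least a $1/k$ fraction of any remaining gap to $f(S^*)$. The final value is at least $(1-1/e)f(S^*)$, and Theorem 4.2 applies.

It suffices to estimate each value of $\sigma$ within $\epsilon\,\mathrm{OPT}/(2k)$. Let $\mathcal E$ be the event that some node outside $N_0$ has its negative parent in $N_0$. Nothing is saved outside $\mathcal E$, and $\Pr[\mathcal E]\le\sum_y\sigma(\{y\})\le n\,\mathrm{OPT}$. We can compute $\Pr[\mathcal E]$, and we can sample conditionally on $\mathcal E$ by first drawing the least such node. By Hoeffding's inequality, polynomially many conditional samples suffice. $\square$

Taking $q=1$ gives a constant ratio for every $\lambda<1$, and $c(\lambda,1)=1-O(\lambda^3)$ as $\lambda\to0$. With Theorem 4.1, this places the threshold exactly at $\lambda=1$. At rates $(1-\delta,1-\delta)$, the greedy ratio is at least $\exp(-O(\delta^{-1}\log^2(1/\delta)))$, while ratio $\exp(-O(\delta^{-1/2}))$ is NP-hard for a suitable implied constant.

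## 5 Conclusion and Discussions

Blocking in the CLT model is not submodular at any positive rates. When positive influence is uniformly weaker than negative influence, a constant fraction of the blocking is nevertheless done by single seeds, and the greedy algorithm remains a constant-factor approximation. At equal full strength, cooperation between seeds makes the problem essentially inapproximable.

For rates $(p^+,p^-)$, our results settle the existence of a constant ratio everywhere except on the segment $p^+=1$, $0<p^-<1$, which remains open. We also do not determine the best constant below the threshold. The bound for $q=1$ is doubly exponential in $L$ and is probably far from tight.

## Appendix

## A Proof of Theorem 4.1

Petrank [7] proved that, for some constant $\gamma\in(0,1/2]$, the following two cases are NP-hard to distinguish for a graph $H$ with $m$ edges and an integer $k$:

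- $H$ has a vertex cover of size $k$;
- every set of $k$ vertices leaves at least $\gamma m$ edges uncovered.

We may assume that $k\le m$ and that $H$ has no isolated vertices.

Let $R$ be an even integer, larger than a constant depending on $\gamma$. Set
$$T=\lceil16R/\gamma\rceil,\quad h=\frac1{100T},\quad T_0=\frac{4R}h,\quad D=T_0+RT=\Theta(R^2),$$
$$\xi=\frac1{100D},\quad A=mD^3,\quad M=\frac{AD^3}h,\quad W_i=2^imM.$$
We allow any rates $p^\pm\ge1-\xi$. We will use $(1+\xi)^D\le1.02$ and $hW_0=mAD^3$ repeatedly.

**Construction.** A *stream* of width $W$ and length $T'$ has layers $0,\dots,T'$ of $W$ nodes each, with all edges from each layer to the next. Layer $0$ is its *input*. A *feeder* is a directed path ending at an input node. Feeders are disjoint except for their first nodes.

The network has a negative seed $z$, a node $s$, a node for each vertex of $H$, and the following streams. The budget is $k+1\le A$.

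- For each edge $\{b,b'\}$ of $H$ there is an *edge stream* of width $M$ and length $T_0$. It has $hM$ feeders of length 1 from $b$ and $hM$ from $b'$. Its other input nodes have feeders of length 2 from $z$.
- For $i=1,\dots,R$, *block* $i$ is a stream of width $W_i$ and length $T$. Half of its input is the last layer of block $i-1$, or the union of the last layers of the edge streams if $i=1$. The other half has feeders of length $T_0+(i-1)T+i+2\le D$. These start at $s$ for odd $i$ and at $z$ for even $i$.

The network has $n=O(DW_R)=O(2^Rm^2R^{15})$ nodes.

The blocks amplify the difference between the two cases. Each block injects a slower cascade of alternating sign. It is wiped out if the previous block's cascade is present, and it survives otherwise.

**Types.** Fix $S$ with $|S|\le k+1$, and trace each active stream node back to the seed that activated it. If that seed is $s$ or $z$, the node has *type $i$* when the trace uses a feeder of block $i$, and *type $0$* when it uses a feeder of an edge stream. Even types are negative and odd types are positive. All other active stream nodes are positive, and we call them *stray*.

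Layer $j$ has *depth* $j$ in an edge stream and depth $T_0+(i-1)T+j$ in block $i$. The *lag* of an active node is its activation step minus its depth. Lag is inherited along stream edges. Type $i$ has lag $i+2$, and strays originating at vertices of $H$ have lag 1. When the two parents of a node compete, the smaller lag wins.

**Concentration.** By Bernstein's inequality, a sum of independent indicators with mean $\mu$ deviates from $\mu$ by more than $\xi\mu+A$ with probability at most $2e^{-\xi A/3}$. Apply this in each non-input layer, conditionally on the preceding layers and feeders, to three kinds of counts: nodes of each type, non-seed strays, and nodes whose negative parent is saved. Apply it also to the number of seed-free feeders in each group that transmit their source's sign.

Since $\xi A=mD^2/100$ and $\ln n=O(R+\log m)$, all these bounds hold simultaneously with probability at least $1-1/n$. Assume from now on that they do. Every group of feeders whose source is a seed then delivers that source's influence to at least $0.9$ of its ends.

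Let $X$ and $X'$ count one type in consecutive layers of a stream of width $W$. In the first of these layers, let $Y$ count the nodes of opposite sign and smaller lag. Let $Y^*$ count the nodes of opposite sign that are stray or of smaller type. A non-seed node of the next layer acquires the type with probability between
$$(1-\xi)\frac XW\Big(1-\frac{Y^*}W\Big)\qquad\text{and}\qquad\frac XW\Big(1-\frac Y{2W}\Big).$$
Hence
$$\Big(1-2\xi-\frac{Y^*}W\Big)X-2A\ \le\ X'\ \le\ (1+\xi)\Big(1-\frac Y{2W}\Big)X+A.\tag{4}$$

Stray counts satisfy $X'\le(1+\xi)X+2A$. Seeds on feeders, other than their sources, contribute at most $A$ strays to the inputs in total. So every block layer has at most
$$1.02(2hW_0+A+2mAD)\le3hW_0$$
strays. In the stream of an edge with neither endpoint in $S$, every layer has at most $3AD$ strays.

Call type $i$ *weak* if it has at most $hW_0/R$ nodes in the last layer of block $i$ and in every layer of the later blocks. For $i=0$ this refers to all block layers. Call type $i<R$ *strong* if it has at least $\gamma W_i/2$ nodes in every layer of block $i+1$.

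**Lemma A.1.**

1. *If type $i$ is strong, then type $i+1$ is weak.*
2. *Let $1\le i<R$. If all smaller types of the opposite parity are weak, and the source of block $i$'s feeders is a seed, then type $i$ is strong.*

*Proof.* For part 1, apply (4) in block $i+1$ with $Y/(2W)\ge\gamma/8$, and afterwards with $Y\ge0$. The relevant counts are at most
$$1.02\big(2^RW_0e^{-\gamma T/8}+AD\big)\le hW_0/R.$$

For part 2, type $i$ starts with at least $0.9W_{i-1}=0.45W_i$ nodes. In blocks $i$ and $i+1$ we have $Y^*\le4hW_0$. Over these $2T$ steps, (4) leaves at least
$$\big(1-2T(2\xi+4h)\big)\,0.45W_i-4AT\ge\gamma W_i/2.\qquad\square$$

**Completeness.** Let $S$ consist of $s$ and a vertex cover of size $k$. All strays have lag 1, so they satisfy the lower bound in (4) with $Y^*=0$. Each edge stream starts with at least $0.9hM$ of them and keeps at least $hM/2$.

Applying the upper bound in (4) with $Y/(2W)\ge h/4$ in the edge streams shows that type 0 has at most
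$$1.02\big(W_0e^{-R}+mAD\big)\le hW_0/R$$
nodes in each block layer. So type 0 is weak. By Lemma A.1 and induction, all odd types are strong and all even types are weak. The last layer of block $R$ therefore has at most $W_0$ negative nodes.

Without positive seeds, each node of that layer turns negative with probability at least $\frac12(1-\xi)^{2D}\ge0.49$. Allowing for the exceptional event,
$$\sigma(S)\ge0.49W_R-W_0-1\ge2^{R-2}W_0.\tag{5}$$

**Soundness.** Suppose that $s\notin S$, or that the vertices in $S$ leave at least $\gamma m$ edges uncovered. We claim that all odd types are weak. If $s\notin S$, they do not occur at all.

Otherwise, consider the stream of an uncovered edge. Type 0 starts there with at least $0.85M$ nodes. By (4), it loses at most $D(2\xi M+3AD+2A)\le0.05M$ of them. Thus block 1 starts with at least $0.8\gamma W_0$ nodes of type 0. Applying (4) with $Y^*\le3hW_0$ shows that type 0 is strong. Lemma A.1 and induction prove the claim.

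Now consider a saved node in a non-input layer of block $i$. Either its negative parent is saved, or that parent turns negative and the node itself turns positive first. In the second case the node cannot have odd type $i$, because all negative nodes of such a block have smaller lag. It is therefore stray or of an earlier odd type, and a layer has at most $4hW_0$ such nodes.

The numbers of saved nodes in consecutive layers of a block thus satisfy
$$X'\le(1+\xi)X+A+4hW_0.$$
The edge streams supply at most $W_0$ saved input nodes to block 1. A feeder contains saved nodes only if it starts at $z$ and contains a positive seed. Feeders therefore hold at most $AD$ saved nodes, and at most $A$ of these are input nodes.

It follows that each block layer has at most
$$1.02\big(W_0+A+RT(A+4hW_0)\big)\le RW_0$$
saved nodes. Adding the edge streams, the feeders and the exceptional event gives
$$\sigma(S)\le(T_0+1)W_0+AD+R^2(T+1)W_0+1\le RDW_0.\tag{6}$$

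**The gap.** The ratio of (5) to (6) is $\Omega(2^R/R^3)$. Suppose $H$ has a vertex cover of size $k$. Any approximation within a smaller factor must return a set that contains $s$ and whose at most $k$ vertices leave fewer than $\gamma m$ edges uncovered. This can be checked directly, and it is impossible in the second case of Petrank's problem. Such an approximation is therefore NP-hard.

At rates $(1,1)$, take $R=2\lceil C\log_2m\rceil$ for a sufficiently large constant $C=C(\epsilon)$. The construction has polynomial size, and the gap exceeds $n^{1-\epsilon}$ for large $m$. This proves part 1.

For rates at least $1-\delta$, take the largest even $R$ with $\xi\ge\delta$. Then $R=\Theta(\delta^{-1/2})$, which proves part 2. $\square$
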